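\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Efficiency, robustness and the price of adaptation in subsampling under measurement constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When responses are expensive, a generalized linear model is fitted to a small subsample chosen from the covariates. Inverse probability weights protect the fit against a wrong model, while dropping them lowers its variance. We determine the best compromise, and the cost of not knowing which compromise is needed. First, under local misspecification, we find the exact trade-off between variance and sensitivity to model error over all sequential sampling rules and all estimators. It is attained by thresholded sampling probabilities with partial weights. Second, let $G$ bound the factor by which full trust in the model can reduce the variance. Relative to an oracle that is told the size of the model error, the smallest risk inflation that can be guaranteed is $\{1/2+o(1)\}(\log G)^2$ for two-step procedures, which draw a pilot and then one subsample. For sequential procedures it is $\{2+o(1)\}\log G$. Both constants are sharp and free of the dimension. Thus the usual two-step scheme can lose an unbounded factor when the quality of the model is unknown.

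{\it keywords}: Adaptive Estimation; Generalized Linear Models; Model Misspecification; Sequential Design

{\it MSC2020}: Primary 62D05; secondary 62J12, 62L05, 62C20
\end{abstract}

\section{INTRODUCTION}

In many studies the covariates are recorded for $n$ units, but only $r$ responses can be afforded. The analyst must decide which units to measure and how to weight them. For generalized linear models (GLMs), Zhang, Ning and Ruppert (2021) derived the best sampling probabilities for the inverse probability weighted estimator. Wang, Wang and Xiong (2022) showed that, on the same subsample, the unweighted estimator has a smaller variance when $r/n\to0$. They also observed that the two estimators have different limits under a wrong model, and they left the comparison unresolved in that case. Since a working model is rarely exact, two questions remain. How much efficiency can be had for a given exposure to model error? And what can be done when the size of that error is unknown?

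This paper answers both questions for model errors of order $r^{-1/2}$, the scale at which bias and variance compete. We compare all procedures, including those that choose each unit after seeing the earlier responses. Theorem~\ref{th:frontier} gives the exact frontier between variance and sensitivity, for every covariate distribution with a finite second moment. A pilot followed by one subsample attains it. Theorem~\ref{th:adapt}, our main result, shows that this two-step scheme is no longer adequate when the size of the error is unknown. If trusting the model can reduce the variance by a factor of up to $G$, the worst-case price of adaptation is asymptotic to $\frac12(\log G)^2$ for two-step procedures and to $2\log G$ for sequential ones. We next review the related work.

Most subsampling theory fixes the estimator or assumes the model. Wang, Zhu and Ma (2018) and Ai et al.\ (2021) optimized probabilities for weighted estimators, and Wang (2019) removed the weights in logistic regression. Chaudhuri et al.\ (2015), Wang, Yang and Stufken (2019) and Yang et al.\ (2026) selected units by optimal design under a correct model. Design for an approximate model goes back to Box and Draper (1959) and Huber (1975), whose $L^2$ neighborhoods we use. Wiens (2000) optimized designs together with scalar regression weights, and Wiens (n.d.) minimized variance under a bound on the maximum bias. Meng et al.\ (2021), Mahendran, Thompson and McGree (2025) and Kong, Yang and Zhong (2026) studied subsampling under misspecification. The last paper averages over the direction of the error and names minimax criteria as future work. These robust designs are optimized for a prescribed form of estimator. Partial weighting is known from covariate shift (Shimodaira, 2000; Yamada et al., 2013). For a given sampling scheme, optimal bias--variance trade-offs were found by Donoho (1994), Armstrong and Koles\'ar (2021) and Bonhomme and Weidner (2022). Theorem~\ref{th:frontier} follows their use of convex duality, with the sampling rule also free. Efficiency bounds over sequential designs appear in Armstrong (2022).

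The closest work on adaptation is Armstrong, Kline and Sun (2024), from whom we take the regret criterion. There the data are given. For choosing between estimators whose variances differ by a factor $G$, a price of order $\log G$, with the constant $2$ familiar from thresholding, is classical (Bickel, 1983; Lepski, 1990; Donoho and Johnstone, 1994; Brown and Low, 1996). Our sequential lower bound is this classical argument. The new difficulty is that different amounts of model error call for different units, all paid for from one budget. We show that this squares the logarithm for two-step procedures, and adds nothing to first order for sequential ones. Sequential tests are also known to save logarithms in sparse recovery (Malloy and Nowak, 2014).

Section~\ref{sec:setup} describes the model. Section~\ref{sec:theory} gives the algorithm and the theory. Section~\ref{sec:num} evaluates an example and Section~\ref{sec:conc} concludes. All proofs are in the Supplemental Material.

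\section{BACKGROUND AND MODEL SETUP}\label{sec:setup}

Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ copies of $(X,Y)$ with $X\in\R^p$. Given $X$, the response has density $\exp\{y\vartheta-b(\vartheta)\}$ with respect to a fixed measure, where $b$ is known and
\[
\vartheta=X^T\beta_0+r^{-1/2}h(X).
\]
The unknown function $h$ is the sum of a linear function and a bounded measurable function. The GLM is correct when $h$ is linear. We let $r\to\infty$ with $r/n\to\rho\in[0,1)$.

The target is $L\beta_r(h)$. Here $L\ne0$ is a fixed $q\times p$ matrix, and $\beta_r(h)$ solves $\E[X\{Y-b'(X^T\beta)\}]=0$, so it is the parameter that the full data would estimate. The choice $L=I_p$ gives A-optimality. Put
\[
v=\sqrt{b''(X^T\beta_0)}\,X,\quad \Phi=\E(vv^T),\quad \psi_0=L\Phi^{-1}v,\quad f_h=\sqrt{b''(X^T\beta_0)}\,h(X).
\]
For a square integrable function $f$ of $X$, let $f^\perp=f-v^T\Phi^{-1}\E(vf)$, applied coordinatewise to vectors. Under the assumptions of Section~\ref{sec:frontier}, the implicit function theorem gives
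\begin{equation}\label{eq:target}
\beta_r(h)=\beta_0+r^{-1/2}\Phi^{-1}\E(vf_h)+o(r^{-1/2}).
\end{equation}
We measure the model error by $D(h)=\E\{(f_h^\perp)^2\}$. To first order, $D(h)/(2r)$ is the Kullback--Leibler divergence from the truth to the best GLM.

A \emph{procedure} sees all covariates, measures at most $r$ responses, and returns an estimate $\hat\theta$. Each unit may be chosen using the covariates, the earlier responses and external randomization. A procedure is \emph{two-step} if it measures a simple random sample of any nonrandom size, and then chooses all remaining units before seeing another response. The asymptotic mean squared error, or risk, is
\[
R(h)=\lim_{M\to\infty}\limsup_{r\to\infty}\E\min\{r\|\hat\theta-L\beta_r(h)\|^2,M\},
\]
and the minimax risk for model errors of size $\eta>0$ is
\[
R^*(\eta)=\inf_{\text{procedures}}\ \sup_{D(h)\le\eta^2}R(h).
\]

The methods of Zhang, Ning and Ruppert (2021) and Wang, Wang and Xiong (2022) are two-step. Both sample with probabilities proportional to an estimate of $w=\|\psi_0\|$. Let $\Gamma=\E(wvv^T)$ and $\Omega=\E(w^2vv^T)$. For $h=0$, the latter authors found that the unweighted estimator has asymptotic variance $\E(w)\Gamma^{-1}+\rho\Gamma^{-1}\Omega\Gamma^{-1}$. The first term improves on the weighted estimator. The second does not, since $\Gamma^{-1}\Omega\Gamma^{-1}\ge\Phi^{-1}$, but it vanishes when $\rho=0$. We will see that this same gap is the sensitivity to model error, and so matters even when $\rho=0$.

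\section{PARTIAL WEIGHTING AND ASYMPTOTIC THEORY}\label{sec:theory}

We first find the best procedure for a stated tolerance to model error. We then combine such procedures to handle an error of unknown size.

\subsection{Notation and main algorithm}

Matrix inequalities are in the Loewner ordering, and we read $0/0=0$ and $1/0=\infty$. Suppose that unit $i$ is measured with probability $ru(X_i)/n$, where $u$ belongs to
\[
\mathcal U=\{u:\ 0\le u\le1/\rho,\ \E u\le1\}.
\]
Suppose also that its standardized residual enters the estimate with coefficient $\psi(X_i)/\{ru(X_i)\}$, where $\psi$ takes values in $\R^q$. Unbiasedness under the model requires $\E(\psi v^T)=L$. The scaled variance is then $\E(\|\psi\|^2/u)$ and the scaled bias is $\E\{(\psi-\psi_0)f_h^\perp\}$. Since
\[
\E\{(\psi-\psi_0)(\psi-\psi_0)^T\}=\E(\psi\psi^T)-L\Phi^{-1}L^T,
\]
the squared bias is at most $\lambda D(h)$ for all $h$ exactly when $\psi$ lies in
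\[
\mathcal K_\lambda=\{\psi:\ \E(\psi v^T)=L,\ \E(\psi\psi^T)\le L\Phi^{-1}L^T+\lambda I_q\}.
\]
We call $\lambda\ge0$ the sensitivity, and define
\begin{equation}\label{eq:V}
V(\lambda)=\inf\{\E(\|\psi\|^2/u):\ \psi\in\mathcal K_\lambda,\ u\in\mathcal U\}.
\end{equation}

Algorithm~\ref{alg:main} solves the sample version of this convex problem. It uses a truncation level $B_r\to\infty$. This is chosen to grow so slowly that, for large $r$, both $B_r$ and the supremum of $b''+1/b''+|b'''|+|b''''|$ over $[-B_r^2,B_r^2]$ are at most $\log r$.

\begin{algorithm}[H]
\caption{Partially weighted estimation with sensitivity $\lambda$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Measure a simple random sample of size $r_\rp=\lceil r^{3/4}\rceil$. Compute its maximum likelihood estimate $\hat\beta_\rp$. Put $\hat v_i=\{b''(X_i^T\hat\beta_\rp)\}^{1/2}X_i$, and let $\hat\Phi$ be the pilot average of $\hat v_i\hat v_i^T$.
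\STATE With sums over the remaining units, minimize $n^{-1}\sum\|\psi_i\|^2/u_i$ subject to
\begin{gather*}
0\le u_i\le n/r,\qquad n^{-1}\textstyle\sum u_i\le1-2r_\rp/r,\qquad \|\psi_i\|\le B_ru_i\one\{\|X_i\|\le B_r\},\\
n^{-1}\textstyle\sum\psi_i\hat v_i^T=L,\qquad n^{-1}\sum\psi_i\psi_i^T\le L\hat\Phi^{-1}L^T+\lambda I_q.
\end{gather*}
\STATE Select the remaining units independently with probabilities $ru_i/n$, and return
\[
\hat\theta=L\hat\beta_\rp+\frac1r\sum_{i\text{ selected}}\frac{\psi_i}{u_i}\,\frac{Y_i-b'(X_i^T\hat\beta_\rp)}{\{b''(X_i^T\hat\beta_\rp)\}^{1/2}}.
\]
If a step has no solution or the selection would exceed the budget, stop and return $0$.
\end{algorithmic}
\end{algorithm}

\subsection{The frontier between efficiency and robustness}\label{sec:frontier}

The following conditions are assumed in all results.

\begin{assumption}\label{A1}
The function $b$ is finite on $\R$ and $b''>0$. Either $b''$ or $X$ is bounded.
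\end{assumption}
\begin{assumption}\label{A2}
$\E\|X\|^2<\infty$ and $\Phi$ is positive-definite.
\end{assumption}

They cover linear and logistic regression with square integrable covariates, and Poisson regression with bounded covariates. The first lemma describes the solution of \eqref{eq:V}.

\begin{lemma}\label{lm:form}
The infimum in \eqref{eq:V} is attained. For $\lambda>0$, there are a $q\times p$ matrix $A$, a matrix $\Lambda\ge0$ and a number $m\ge0$ such that an optimal pair satisfies, almost surely,
\[
\psi=u(I_q+u\Lambda)^{-1}Av,\qquad u\in\mathop{\arg\max}_{0\le z\le1/\rho}\ z\{v^TA^T(I_q+z\Lambda)^{-1}Av-m^2\}.
\]
\end{lemma}

For $q=1$ and $\Lambda,m>0$, this reads $u=\min\{(|Av|/m-1)_+/\Lambda,\,1/\rho\}$, with estimation weights proportional to $1/(1+\Lambda u)$. Units of low influence are never measured, and the weights lie between equal weights and inverse probabilities.

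The second lemma identifies the least favorable model errors. For a function $F$ of $X$ with values in $\R^q$, put
\[
N(F)^2=\sup_{u\in\mathcal U}\E(u\|F\|^2),\qquad \kappa(F)=\tr[\{\E(F^\perp F^{\perp T})\}^{1/2}].
\]
Let $\mathcal F$ be the set of bounded $F$ with bounded support and $N(F)\le1$.

\begin{lemma}\label{lm:dual}
For every $\lambda\ge0$, $\ V(\lambda)^{1/2}=\sup_{F\in\mathcal F}\{\E(\psi_0^TF)-\lambda^{1/2}\kappa(F)\}$.
\end{lemma}

These errors give a lower bound for every procedure.

\begin{theorem}\label{th:frontier}
\begin{enumerate}
\item[(i)] For $\lambda>0$, Algorithm~\ref{alg:main} satisfies $R(h)\le V(\lambda)+\lambda D(h)$ for all $h$.
\item[(ii)] For $\lambda\ge0$, every procedure satisfies $\sup_h\{R(h)-\lambda D(h)\}\ge V(\lambda)$.
\item[(iii)] For $\eta>0$, we have $R^*(\eta)\ge V\{10R^*(\eta)/\eta^2\}$. Consequently,
\[
0<R^*(\eta)\le\inf_{\lambda>0}\{V(\lambda)+\lambda\eta^2\}\le11R^*(\eta).
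\]
\end{enumerate}
\end{theorem}

By (i) and (ii), neither sequential sampling nor nonlinear estimation can move the curve $\lambda\mapsto V(\lambda)$. By (iii), two steps are minimax up to a universal constant when $\eta$ is known.

\begin{remark}
Let $\rho=0$. The weighted estimator corresponds to $u=w/\E w$ and $\psi=\psi_0$, which is the endpoint $V(0)=(\E w)^2$. The unweighted estimator corresponds to the same $u$ and $\psi=wL\Gamma^{-1}v$. Its sensitivity is therefore
\[
\lambda_{\mathrm{uw}}=\lambda_{\max}\{L(\Gamma^{-1}\Omega\Gamma^{-1}-\Phi^{-1})L^T\}.
\]
Keeping this $\psi$ and taking $u\propto\|\psi\|$ gives $V(\lambda_{\mathrm{uw}})\le(\E\|\psi\|)^2\le\E(w)\,\tr(L\Gamma^{-1}L^T)$. The last inequality is strict unless $\|L\Gamma^{-1}v\|$ is constant on $\{w>0\}$. Outside that case the unweighted estimator lies strictly above the frontier.
\end{remark}

\subsection{The price of adaptation}

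In practice $\eta$ is unknown. We judge a procedure by its adaptation regret
\[
\mathcal A=\sup_{\eta>0}\ \sup_{D(h)\le\eta^2}\frac{R(h)}{R^*(\eta)}.
\]
The oracle in the denominator uses $\eta$ to choose both its sample and its estimator. Let $V(\infty)=\inf_\lambda V(\lambda)$, the optimal design bound under a correct model. We call $V(0)/V(\infty)$ the \emph{gain} of the problem. It is at most $1/\rho$, because $V(0)\le\E\|\psi_0\|^2$ and $V(\infty)\ge\rho\E\|\psi_0\|^2$.

We will split the data into blocks and run Algorithm~\ref{alg:main} on each block at a chosen point of the frontier. This leads to the following \emph{Gaussian problem}. Let $\ep\le10^{-5}$ be the reciprocal of an integer, let $\alpha=\ep^2$, and let $T$ be a multiple of $\ep$. The \emph{levels} are $t=0,\ep,\dots,T$. Each level offers a sequence of observations in $\R^q$, at cost $\alpha$ each, and all observations are independent. There are an unknown $\theta\in\R^q$ and an unknown level $s$ such that every observation $O$ at a level $t\ge s$ is Gaussian with
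\begin{equation}\label{eq:game}
\|\E O-\theta\|\le4T^{-1/2}e^{s/2},\qquad \E\|O-\E O\|^2\le e^t/\alpha.
\end{equation}
Observations at levels below $s$ have arbitrary distributions. A strategy is \emph{one-shot} if it fixes the number of observations at each level in advance, possibly at random. From now on $C$ denotes an absolute constant, which may change between occurrences.

\begin{lemma}\label{lm:game}
Let $T$ exceed a threshold that depends only on $\ep$. There are a one-shot strategy whose cost never exceeds $(1/2+C\ep)T^2$, and a sequential strategy whose cost never exceeds $(2+C\ep)T$, such that both satisfy $\E\|\hat\theta-\theta\|^2\le(1+C\ep)e^s$ in every Gaussian problem.
\end{lemma}

The constants have a simple origin. Overruling the precise low levels on the strength of level $t$ requires an error probability near $e^{-t}$, and such evidence costs about $2t$. A one-shot strategy must buy it at every level. This costs $\int_0^T2t\,dt=T^2$, and randomization halves the cost. The sequential strategy instead scans down from level $T$, with a test that costs less than $2$ per unit of $t$ when nothing is wrong. It buys the strong evidence once, at the level $t$ where the scan stalls, for a total of $2(T-t)+2t$.

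We can now state the main result.

\begin{theorem}\label{th:adapt}
For each $\epsilon>0$ there is a number $G_\epsilon$, depending on nothing else, such that the following hold for $G\ge G_\epsilon$.
\begin{enumerate}
\item[(i)] There are a sequential procedure and a two-step procedure that satisfy, respectively,
\[
\mathcal A\le(2+\epsilon)\log G\qquad\text{and}\qquad\mathcal A\le(\tfrac12+\epsilon)(\log G)^2
\]
in every problem with gain at most $G$. They use $b$, $L$, $G$ and $\epsilon$, but neither $\beta_0$ nor the distribution of $X$.
\item[(ii)] There is a normal linear model with $p=q=1$, $\rho=0$ and gain at most $G$, in which every procedure has $\mathcal A\ge(2-\epsilon)\log G$, and every two-step procedure has $\mathcal A\ge(\frac12-\epsilon)(\log G)^2$.
\end{enumerate}
\end{theorem}

The separation occurs in a linear model, where the optimal probabilities for each $\lambda$ involve no unknown parameter. The responses are useful because they show how far the model can be trusted. A simple random pilot cannot supply this information in the model of part (ii), even if it takes a fixed share of the budget.

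\section{NUMERICAL RESULTS}\label{sec:num}

The frontier can sometimes be evaluated without simulation. Consider normal regression through the origin with unit error variance, standard exponential $X$, $L=1$ and $\rho=0$. For a given $\psi$, the best $u$ yields variance $(\E|\psi|)^2$. For $k>0$ and $c=(k+2)e^{-k}$, the function $\psi=(X-k)_+/c$ satisfies $\E(\psi X)=1$ and minimizes $c\psi^2/2+k|\psi|-\psi X$ pointwise. It is therefore optimal for its own sensitivity, and the frontier is
\[
V=\frac1{(k+2)^2},\qquad\lambda=\frac{2e^k}{(k+2)^2}-\frac12,\qquad k\ge0.
\]
The unweighted estimator has $u=X$ and $\psi=X^2/6$.

\begin{table}[H]
\centering
\caption{Sensitivity and scaled variance for an exponential covariate}\label{tb}
\begin{tabular}{lcc}
\hline
Procedure & Sensitivity & Variance\\ \hline
Weighted & 0 & 0.250\\
Unweighted & 0.167 & 0.167\\
Frontier, $k=0.449$ & 0.023 & 0.167\\
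Frontier, $k=1.272$ & 0.167 & 0.093\\ \hline
\end{tabular}
\end{table}

Table~\ref{tb} shows that the variance of the unweighted estimator is available with about one seventh of its sensitivity. At the same sensitivity, its variance can be cut by 44\%.

\section{CONCLUSION}\label{sec:conc}

We found the exact frontier between efficiency and robustness for GLMs under measurement constraints. Two steps attain it for every positive sensitivity. When the amount of misspecification is unknown, the sharp worst-case price is $\frac12(\log G)^2$ with two steps and $2\log G$ with sequential measurement.

The results are local and asymptotic, with $r\to\infty$ before $G\to\infty$. The adaptive procedures were built to reach the limiting constants and are not tuned for moderate $G$. Open questions include the exact regret for a given covariate distribution, and the number of rounds needed to reach the sequential constant.

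\clearpage
\appendix
\begin{center}\LARGE Supplemental Material\end{center}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs and technical details}

Sections~\ref{sec:p1} and~\ref{sec:p2} treat the frontier. Sections~\ref{sec:p3} and~\ref{sec:p4} treat adaptation.

\subsection{Proofs of Lemmas \ref{lm:form} and \ref{lm:dual}}\label{sec:p1}

By the Neyman--Pearson lemma, for $\rho>0$,
\begin{equation}\label{eq:N}
N(F)^2=\min_{a\ge0}\{a+\rho^{-1}\E(\|F\|^2-a)_+\}.
\end{equation}
For $\rho=0$, $N(F)$ is the essential supremum of $\|F\|$.

\begin{proof}[\textbf{Proof of Lemma \ref{lm:dual}}]
For square integrable $\psi$, put $\|\psi\|_*^2=\inf_{u\in\mathcal U}\E(\|\psi\|^2/u)$. We first show that this infimum is attained and that
\begin{equation}\label{eq:norm}
\|\psi\|_*=\sup_{F\in\mathcal F}\E(\psi^TF).
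\end{equation}
The inequality ``$\ge$'' is Cauchy--Schwarz. For the converse, let $\psi\ne0$. If $\Pr(\psi\ne0)>\rho$, put $u=\min(\|\psi\|/m,1/\rho)$, with $m>0$ chosen so that $\E u=1$. Otherwise put $m=0$ and $u=\one\{\psi\ne0\}/\rho$. The function $F=\psi/u$ has norm $\max(m,\rho\|\psi\|)$ on $\{\psi\ne0\}$. Taking $a=m^2$ in \eqref{eq:N}, or directly if $\rho=0$, we get
\[
N(F)^2=\E(u\|F\|^2)=\E(\|\psi\|^2/u)=\E(\psi^TF).
\]
The functions $F\one\{\|X\|+\|F\|\le j\}/N(F)$ lie in $\mathcal F$. Letting $j\to\infty$ proves \eqref{eq:norm} and the optimality of $u$.

The set $\mathcal K_\lambda$ is convex, closed and bounded in $L^2$, hence weakly compact. By \eqref{eq:norm}, $\|\cdot\|_*$ is weakly lower semicontinuous, so \eqref{eq:V} is attained. Sion's (1958) theorem allows us to exchange the minimum and supremum of a separately continuous bilinear form over convex sets when the minimizing set is compact. Hence
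\[
V(\lambda)^{1/2}=\sup_{F\in\mathcal F}\min_{\psi\in\mathcal K_\lambda}\E(\psi^TF).
\]
Write $\psi=\psi_0+e$. The constraints are $\E(ev^T)=0$ and $\E(ee^T)\le\lambda I_q$. Use coordinates in which $\E(F^\perp F^{\perp T})=\mathrm{diag}(d_j)$. Then $\E(e^TF)=\sum_j\E(e_jF_j^\perp)\ge-\sum_j(\lambda d_j)^{1/2}$. Equality holds for $e_j=-(\lambda/d_j)^{1/2}F_j^\perp$, with $e_j=0$ if $d_j=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:form}}]
Attainment was just shown. Regard \eqref{eq:V} as a function of the right sides of the constraints $\E(\psi v^T)=L'$, $\E(\psi\psi^T)\le B'$ and $\E u\le c'$. This function is convex. It is finite near $(L,L\Phi^{-1}L^T+\lambda I_q,1)$, as the choice $\psi=L'\Phi^{-1}v$, $u=1/2$ shows. It therefore has a subgradient $(2A,-\Lambda,-m^2)$ at that point, where the signs follow from monotonicity. An optimal pair then minimizes
\[
\E\{\|\psi\|^2/u+\psi^T\Lambda\psi-2\psi^TAv+m^2u\}
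\]
over all $\psi\in L^2$ and $u\in L^1$ with $0\le u\le1/\rho$. Hence it minimizes the integrand almost surely. Minimizing over $\psi$ and then over $u$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{th:frontier}}\label{sec:p2}

The average pilot score at $\beta_0$ is $O_p(r_\rp^{-1/2}+r^{-1/2})$, and the average Hessian converges uniformly near $\beta_0$. Concavity of the log-likelihood then gives $\hat\beta_\rp-\beta_0=O_p(r^{-3/8})$ and $\hat\Phi\to_p\Phi$. By Chebyshev's inequality, step 3 would exceed the budget with probability at most $r/r_\rp^2\to0$. We need two further lemmas.

\begin{lemma}\label{lm:feas}
Let $\lambda>0$ and $\omega>V(\lambda)$. With probability tending to one, step 2 has a feasible point with objective less than $\omega$.
\end{lemma}
\begin{proof}
Let $(\psi,u)$ solve \eqref{eq:V}. For small $\gamma>0$ put
\[
\psi'=(1-\gamma)\psi+\gamma\psi_0,\qquad u'=(1-\gamma)\{(1-\gamma)u+\gamma\}.
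\]
By convexity $\E(\|\psi'\|^2/u')<\omega$. Also $\psi'\in\mathcal K_{(1-\gamma)^2\lambda}$, $u'\ge\gamma(1-\gamma)$, and both $\E u'$ and $\rho u'$ are at most $1-\gamma$. Fix $j_0$ such that $\E(vv^T\one\{\|X\|\le j_0\})$ is positive-definite. Set $u_i=\min\{u'(X_i),j\}$ and
\[
\psi_i=\psi'(X_i)\one\{\|X_i\|+\|\psi'(X_i)\|+u'(X_i)\le j\}+\hat A\hat v_i\one\{\|X_i\|\le j_0\},
\]
where $\hat A$ is chosen to satisfy the equality constraint. By the law of large numbers, $\hat A$ converges in probability to a matrix that tends to zero as $j\to\infty$. For a large fixed $j$, the strict inequalities above therefore give the remaining constraints and the bound on the objective. The truncation constraint holds because $B_r\to\infty$.
\end{proof}

\begin{lemma}\label{lm:lin}
Fix $\lambda$. Suppose that $(\psi_i,u_i)$ depend on the covariates and the pilot, are feasible with probability tending to one, and satisfy $\hat\Sigma:=n^{-1}\sum\psi_i\psi_i^T/u_i=O_p(1)$. Then step 3 gives
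\[
\sqrt r\{\hat\theta-L\beta_r(h)\}=\mu_r+Z_r+o_p(1),\qquad\|\mu_r\|^2\le\lambda D(h)+o_p(1).
\]
Given the covariates and the pilot, $\mu_r$ is constant, and $Z_r$ is centered with covariance $\hat\Sigma+o_p(1)$. The bounded Lipschitz distance between its conditional law and $N(0,\hat\Sigma)$ is $o_p(1)$.
\end{lemma}
\begin{proof}
Only units with $\|X_i\|\le B_r$ contribute. Uniformly over them, $\vartheta_i-X_i^T\hat\beta_\rp=O_p(r^{-3/8}\log r)$. By the choice of $B_r$, the standardized residual in step 3 has conditional variance $1+o_p(1)$, fourth moment $O_p(\log^Cr)$, and mean
\[
\{b''(X_i^T\hat\beta_\rp)\}^{1/2}(\vartheta_i-X_i^T\hat\beta_\rp)+O_p(r^{-3/4}\log^Cr).
\]
Likewise $b''(X_i^T\hat\beta_\rp)/b''(X_i^T\beta_0)=1+o_p(1)$ uniformly. Let $Z_r$ be $\sqrt r$ times the conditionally centered estimator. The claims about $Z_r$ follow from these bounds, $\|\psi_i\|/u_i\le B_r$ and Lyapunov's theorem.

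Next, $n^{-1}\sum\|\psi_i\|^2=O_p(1)$ by feasibility. The equality constraint, \eqref{eq:target} and Cauchy--Schwarz show that the conditional mean of the scaled error is $n^{-1}\sum\psi_if_h^\perp(X_i)+o_p(1)$. Put $e_i=\psi_i-\psi_0(X_i)$. Since $\E(\psi_0f_h^\perp)=0$, we may take $\mu_r=n^{-1}\sum e_if_h^\perp(X_i)$. Finally, $n^{-1}\sum\psi_iv(X_i)^T=L+o_p(1)$, so that $n^{-1}\sum e_ie_i^T\le\lambda I_q+o_p(1)$. Cauchy--Schwarz gives the bound on $\mu_r$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:frontier}}]
Part (i) follows from the two lemmas, since the loss is truncated.

For the lower bounds we use the van Trees argument (Gill and Levit, 1995). Fix $F\in\mathcal F$. Put $H(x)=F(x)/\{b''(x^T\beta_0)\}^{1/2}$ and $h_z=z^TH$ for $z\in\R^q$. By \eqref{eq:target}, $\sqrt rL\{\beta_r(h_z)-\beta_0\}\to Jz$, where $J=\E(\psi_0F^T)$. In the coordinates used for Lemma~\ref{lm:dual}, $D(h_z)=\sum d_jz_j^2$ and $\kappa:=\kappa(F)=\sum d_j^{1/2}$.

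For any procedure, the selection rule contributes factors to the likelihood that are free of $z$. The score is thus the martingale sum $\dot\ell=r^{-1/2}\sum H(X_i)\{Y_i-b'(\vartheta_i)\}$ over the measured units. As at most $r$ distinct units are measured, for every $a\ge0$,
\[
\E\|\dot\ell\|^2\le\{1+o(1)\}\{a+(n/r)\E(\|F\|^2-a)_+\},
\]
uniformly for bounded $z$. By \eqref{eq:N}, or with $a=N(F)^2$ if $\rho=0$, this is at most $1+o(1)$.

Let $g$ be a continuously differentiable prior density with compact support and finite information $i(g)=\int\|\nabla g\|^2/g$. Let $\hat z$ be the projection of $\sqrt r(\hat\theta-L\beta_0)$ on a ball containing $\{Jz:g(z)>0\}$. Integration by parts gives
\[
\tr J=\int\E_z\{(\hat z-Jz)^T(\dot\ell+\nabla\log g)\}\,g(z)\,dz.
\]
The loss $\|\hat z-Jz\|^2$ is bounded, and the upper limit of its mean is at most $R(h_z)$. Cauchy--Schwarz and Fatou's lemma yield
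\begin{equation}\label{eq:vt}
(\tr J)^2\le\{1+i(g)\}\int R(h_z)g(z)\,dz.
\end{equation}

For (ii), suppose that $R(h)\le V'+\lambda D(h)$ for all $h$. Take independent centered coordinates with variances $c(d_j+\gamma)^{-1/2}$, where $c,\gamma>0$. By smoothly truncating normal densities, we can make each information at most $1+\gamma$ times the inverse variance. Letting $\gamma\to0$ in \eqref{eq:vt} gives $(\tr J)^2\le(1+\kappa/c)(V'+\lambda c\kappa)$. The infimum over $c$ is $(\sqrt{V'}+\sqrt\lambda\kappa)^2$. Since $\tr J=\E(\psi_0^TF)$, Lemma~\ref{lm:dual} gives $V'\ge V(\lambda)$.

For (iii), use the density $\frac{15}{16}(1-z^2)_+^2$, whose information is $10$. Scale coordinate $j$ by $a_j$, where
\[
a_j^2=\eta^2(d_j+\gamma)^{-1/2}\Big/\sum_k(d_k+\gamma)^{1/2}.
\]
Then $D(h_z)\le\eta^2$ on the support. Letting $\gamma\to0$ gives $(\tr J)^2\le(1+10\kappa^2/\eta^2)R^*(\eta)$. With $\lambda=10R^*(\eta)/\eta^2$, this implies $\tr J-\sqrt\lambda\kappa\le R^*(\eta)^{1/2}$, and Lemma~\ref{lm:dual} gives $V(\lambda)\le R^*(\eta)$. As $V(0)\ge(\E\|\psi_0\|)^2>0$, we have $R^*(\eta)>0$. This $\lambda$ and part (i) give the remaining inequalities.
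\end{proof}

\subsection{Proof of Lemma \ref{lm:game}}\label{sec:p3}

Here $\ep$ is fixed and $T\to\infty$. All bounds are uniform over Gaussian problems, including over $q$. An event is \emph{negligible} if its probability is $O\{\exp(-T^{1/5})\}$. The \emph{variance} of a vector means the trace of its covariance matrix.

Suppose that a martingale starts at zero and has conditionally Gaussian increments whose conditional variances sum to at most $\sigma^2$. Its final value $\xi$ satisfies
\begin{equation}\label{eq:tail}
\Pr(\|\xi\|\ge y)\le2\exp\{-y^2/(2\sigma^2)\}.
\end{equation}
This follows as in Pinelis (1994). The Hessian of $\cosh(c\|x\|)$ is at most $c^2\cosh(c\|x\|)I_q$. By the heat equation, an increment of variance $\tau$ thus multiplies the mean of this function by at most $e^{c^2\tau/2}$. Markov's inequality with $c=y/\sigma^2$ gives \eqref{eq:tail}.

\subsubsection{Two preliminary estimates and a rule for choosing between them}

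We use a projection form of Lepski's (1990) method. Suppose that we have an estimate $Z_t$ for each level in an interval, and a number $z>0$. Start from the estimate at the lowest level. Project successively, in increasing order of $t$, on the balls with centers $Z_t$ and radii $ze^{t/2}$. If the interval contains $s$, the final error is at most
\begin{equation}\label{eq:lepski}
2ze^{s/2}+\sum_{t\ge s}(\|Z_t-\theta\|-ze^{t/2})_+.
\end{equation}
Indeed, after step $s$ the point lies in the ball of level $s$. Each later projection adds at most the distance from $\theta$ to its ball.

The \emph{safe estimate} $\tilde\theta$ uses all levels, one observation per level, and $z=T/4$. It costs at most $2\ep T$. By \eqref{eq:tail}, the second moment of the sum in \eqref{eq:lepski} is $O(e^{-cT^2})$, with $c>0$ depending on $\ep$. Put $\delta=\|\tilde\theta-\theta\|$. Then
\begin{equation}\label{eq:safe}
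\{\delta>Te^{s/2}\}\text{ is negligible},\qquad\E(\delta^2;\delta>Te^{s/2})=o(1).
\end{equation}

The \emph{sharp estimate} on an interval averages $\lceil T^{1/2}\rceil$ new observations per level and uses $z=T^{-1/8}$. If the interval contains $s$, the sum in \eqref{eq:lepski} vanishes outside a negligible event. The error is then at most $2T^{-1/8}e^{s/2}$.

Now let $\theta'$ be any candidate, let $d=\|\theta'-\tilde\theta\|$, and let multipliers $U_t\in[\ep,1]$ be given. Put
\[
J_t=2U_t(t+\ep T)/(1-3\ep)^2.
\]
The \emph{confirmation rule} finds the largest level $k$ with $e^k\le U_kd^2$. If there is none, it sets $k=-\infty$ and returns $\hat\theta=\tilde\theta$. Otherwise it consults a statistic $Z$, and returns $\theta'$ if $\|Z-\theta'\|\le\ep d$ and $\tilde\theta$ if not.

\begin{lemma}\label{lm:conf}
Suppose that on $\{k\ge s\}$, given the multipliers and the observations used for $\tilde\theta$ and $\theta'$, the statistic $Z$ is Gaussian with bias at most $4T^{-1/2}e^{s/2}$ and variance at most $e^k/J_k$. Then:
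\begin{enumerate}
\item[(a)] the event $\{k\ge s,\ \|\theta'-\theta\|\le2T^{-1/8}e^{s/2},\ \hat\theta\ne\theta'\}$ is negligible;
\item[(b)] every negligible event contributes $o(e^s)$ to $\E\|\hat\theta-\theta\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\{k\ge s\}$ we have $d\ge e^{s/2}$, and the variance of $Z$ is at most $d^2/(2\ep T)$. The event in (a) requires the noise in $Z$ to have norm above $\ep d/2$. So (a) follows from \eqref{eq:tail}.

For (b), it suffices to show that errors above $T^2e^{s/2}$ contribute $o(1)$. Let $\bar\delta=\max(\delta,e^{s/2})$. Unless $\hat\theta=\theta'$ and $d>\bar\delta/\ep$, the error is at most $2\bar\delta/\ep$, and \eqref{eq:safe} applies. Suppose that $d>\bar\delta/\ep$. Then $k\ge s$, and accepting $\theta'$ requires noise of norm at least $(1-3\ep)d$. With $y=U_kd^2e^{-k}\ge1$, this has conditional probability at most $2\exp\{-y(k+\ep T)\}$. The squared error is at most $4d^2\le4ye^k/\ep$. The product is at most $8ye^{-\ep Ty}/\ep\le8e^{-\ep T}/\ep$.
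\end{proof}

\subsubsection{The one-shot strategy}

Let $\theta'$ be the sharp estimate on all levels. Draw $U$ uniformly from $[0,1]$, independently of the observations. Let $U_t$ be the larger of $\ep$ and the fractional part of $U+t/\sqrt T$. At each level $t$ take $\lceil(J_t-e^{-\ep}J_{t+\ep})_+/\alpha\rceil$ further observations, where $J_{T+\ep}=0$.

Apply the confirmation rule, with $Z$ the average of these further observations at levels $t\ge k$, weighted in proportion to $e^{-t}$. The sum of $\alpha e^{-t}$ over them is at least $J_ke^{-k}$, by telescoping. So Lemma~\ref{lm:conf} applies.

The cost is at most
\[
\ep\sum_tJ_t+\sum_t|J_t-J_{t+\ep}|+O(T^{3/2}).
\]
The second sum is $O(T^{3/2})$. Over each period of length $\sqrt T$, the average of $U_t$ is at most $1/2+\ep+o(1)$. Hence the cost is at most $(1/2+C\ep)T^2$ for every value of $U$.

Outside a negligible event, $\|\theta'-\theta\|\le\ep e^{s/2}$, and $\hat\theta=\theta'$ whenever $k\ge s$. If $k<s$, the error is at most $d+\ep e^{s/2}$. Since $U$ is independent of $d$,
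\[
\Pr(k<s\mid d)\le\Pr(U_s<e^s/d^2\mid d)\le\min(1,e^s/d^2).
\]
Thus $\E\|\hat\theta-\theta\|^2\le\{(1+\ep)^2+\ep^2+o(1)\}e^s$, as required.

\subsubsection{The sequential strategy}

Compute $\tilde\theta$, and then scan the levels downward from $T$. For this purpose divide them, from the top, into \emph{segments} of $100/\ep$ consecutive levels. Let $O_j$ be the scan observations taken so far in the current segment, at levels $t_j$, and put
\[
I=\sum_j\alpha e^{-t_j},\qquad S=\sum_j\alpha e^{-t_j}(O_j-\tilde\theta).
\]
At level $t$, repeatedly carry out the first applicable instruction.
\begin{enumerate}
\item If $I\ge1.3e^{-t}$ and $\|S\|\le\{3(I-1.3e^{-t})\}^{1/2}+\ep e^{t/2}I$, the level is \emph{passed}. Move to $t-\ep$, or stop if $t=0$.
\item If $I>T^{1/4}e^{-t}$, stop with an \emph{alarm} at $t$.
\item If the scan has cost more than $2(T-t)+\ep T$, \emph{abort} it.
\item Take another observation at level $t$.
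\end{enumerate}
If there is no alarm, return $\tilde\theta$. After an alarm at $t$, let $\theta'$ be the sharp estimate on the levels within $\ell=10\log T$ of $t$. If $\|\theta'-\tilde\theta\|>T^2e^{t/2}$, reset $\theta'$ to $\tilde\theta$. Then apply the confirmation rule with all multipliers equal to one, and with $Z$ the average of $\lceil J_k/\alpha\rceil$ new observations at level $k$.

After an alarm at $t$ we have $k\le t+4\log T$. The total cost is therefore at most
\[
2\ep T+\{2(T-t)+\ep T\}+2(t+\ep T)/(1-3\ep)^2+o(T)\le(2+C\ep)T.
\]
The same bound holds without an alarm.

To bound the error, condition on $\tilde\theta$ and assume $\delta\le Te^{s/2}$, as \eqref{eq:safe} permits. At level $t$ we always have $I\le(T^{1/4}+\alpha)e^{-t}$, so each level costs at most $T^{1/4}+\alpha$. While $t\ge s$, we can write
\[
S=\xi+I(\theta-\tilde\theta)+\zeta,\qquad\|\zeta\|\le4T^{-1/2}e^{s/2}I,
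\]
where $\xi$ is a martingale with conditionally Gaussian increments. The variance of each increment is at most the increment of $I$. If $t\ge s+\ell$, then $\|S-\xi\|\le\ep e^{t/2}I/2$. At such a level, failure of the condition in instruction 1 implies
\begin{equation}\label{eq:fail}
I<1.3e^{-t}\quad\text{or}\quad\|\xi\|>\{3(I-1.3e^{-t})\}^{1/2}+\ep e^{t/2}I/2.
\end{equation}

\medskip\noindent\emph{Claim 1. An alarm at a level $t\ge s+\ell$ is negligible.}

By \eqref{eq:fail}, it requires $\|\xi\|\ge\ep T^{1/4}e^{-t/2}/2$. By \eqref{eq:tail}, this has probability at most $2\exp(-\ep^2T^{1/4}/9)$ for each of the $O(T)$ levels.

\medskip\noindent\emph{Claim 2. An abort at a level $t\ge s$ is negligible.}

Consider the scan that never aborts and that moves to the next level in place of an alarm. It agrees with the actual scan until the latter stops. Take a segment whose levels are all at least $s+\ell$. Let $I_t$ and $\xi_t$ be the values on leaving level $t$, and put $x=e^t\E I_t<\infty$. We bound $x$ by Wald's identity, as is usual for square-root boundaries (Shepp, 1967).

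Let $\xi_t^-$ be the value of $\xi$ just before the last observation included in $\xi_t$. That observation was taken at some level $t'\ge t$ at which \eqref{eq:fail} held. Therefore
\[
3\{I_t-(1.3+\alpha)e^{-t}\}\le\|\xi_t^-\|^2.
\]
Optional stopping gives $\E\|\xi_t\|^2\le\E I_t$. Summing the fourth moments of all increments gives $\E\|\xi_t-\xi_t^-\|^4\le3\alpha e^{-t}\E I_t$. By Minkowski's inequality,
\[
3(x-1.3-\alpha)\le\{x^{1/2}+(3\alpha x)^{1/4}\}^2.
\]
As $\alpha\le10^{-10}$, this forces $x\le1.97$.

Let $t_*$ be the lowest level of the segment. Summation by parts bounds the cost of the segment by $e^{t_*}I_{t_*}+\ep\sum_te^tI_t$. Its mean is at most $1.97\times101<200$. The costs of different segments are independent given $\tilde\theta$, and each is $O(T^{1/4})$. By Hoeffding's inequality, outside a negligible event, the first $j$ such segments cost at most $200j+\ep T/2$ for every $j$. When the scan is at a level $t\ge s$, it has completed at most $(T-t)/100$ such segments. The other levels it has visited number $O(\log T)$ and cost $o(T)$. This proves the claim.

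\medskip\noindent\emph{Claim 3. If $\delta>2\ep e^{s/2}$, level $s$ is passed with probability at most $e^s/(\delta-2\ep e^{s/2})^2$.}

Put $i_0=1.3e^{-s}$ and $\Delta=(\delta-2\ep e^{s/2})\sqrt{i_0}$. We must bound the probability by $1.3/\Delta^2$, so we may assume $\Delta>1.14$. Let $u=I/i_0$. The component of $\xi/\sqrt{i_0}$ in the direction of $\tilde\theta-\theta$ has conditionally Gaussian increments. It can therefore be represented as $W(\tau)$, where $W$ is a standard Brownian motion and $\tau\le u$. Passing requires $u\ge1$ and
\[
W(\tau)\ge\Delta u-\{3(u-1)\}^{1/2}\ge\max\{(\Delta^2-a^2)/\Delta,\ (\Delta-a)\tau\},\qquad a=\sqrt3/2.
\]
Here we used $\{3(u-1)\}^{1/2}\le\min\{\Delta(u-1)+a^2/\Delta,\ au\}$. By Brownian scaling, the probability is at most
\[
\chi(y)=\Pr\{W(\tau)\ge y\max(1,\tau)\text{ for some }\tau\},\qquad y=(\Delta-a)(1+a/\Delta)^{1/2}.
\]
Let $\varphi$ and $Q$ be the standard normal density and upper tail. The reflection principle on $[0,1]$, followed by the line-crossing formula, gives
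\[
\chi(y)=2Q(y)+\int_{-\infty}^y\{\varphi(z)-\varphi(2y-z)\}e^{-2y(y-z)}dz=3Q(y)-e^{4y^2}Q(3y).
\]
This decreases in $\Delta$, since $y$ increases. Evaluating it gives these upper bounds:
\begin{center}\small
\begin{tabular}{c|cccccccccccc}
$\Delta$&1.14&1.24&1.31&1.37&1.42&1.47&1.52&1.58&1.65&1.75&1.90&2.18\\ \hline
$\chi\le$&.842&.754&.692&.640&.598&.557&.517&.472&.422&.357&.273&.157
\end{tabular}
\end{center}
Each bound times the square of the next value of $\Delta$ is below $1.3$, where the value after $2.18$ is $2.8$. For $\Delta\ge2.8$ we have $\Delta^2\chi(y)\le3\Delta^2Q(\Delta-a)$, which is decreasing there and is below $0.7$. This proves the claim.

\medskip
We now combine the claims. All statements in this paragraph hold outside a negligible event. An alarm can occur only at a level $t<s+\ell$. If $s\le t+\ell$, the sharp estimate is within $2T^{-1/8}e^{s/2}$ of $\theta$. If $s>t+\ell$, the reset ensures that $d\le T^{-3}e^{s/2}$. In all cases, therefore,
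\[
\|\hat\theta-\theta\|\le\delta+\ep e^{s/2}.
\]
Suppose in addition that $\delta>(1+\ep)e^{s/2}$ and that level $s$ is not passed. By Claims 1 and 2, there is an alarm at some $t\in[s,s+\ell)$. The sharp estimate is then at a distance between $e^{s/2}$ and $2Te^{s/2}$ from $\tilde\theta$. So it is not reset, $k\ge s$, and it is accepted by Lemma~\ref{lm:conf}(a). The error is then at most $\ep e^{s/2}$.

Claim 3 and Lemma~\ref{lm:conf}(b) now give
\[
e^{-s}\E\|\hat\theta-\theta\|^2\le\max\Big\{(1+2\ep)^2,\ \ep^2+\sup_{x>1+\ep}\frac{(x+\ep)^2}{(x-2\ep)^2}\Big\}+o(1)\le1+C\ep.
\]
This completes the proof of Lemma~\ref{lm:game}.\qed

\subsection{Proof of Theorem \ref{th:adapt}}\label{sec:p4}

We prove both parts with $C\ep$ in place of $\epsilon$, where $\ep$ is as in Lemma~\ref{lm:game}.

\begin{proof}[\textbf{Proof of part (i)}]
Put $\bar V=(\E w)^2+\rho\E w^2$, where $w=\|\psi_0\|$. The choice $u=(\rho+\E w/w)^{-1}$ shows that $V(0)\le\bar V$. Each of the two terms of $\bar V$ is at most $V(0)$, so $\bar V\le2V(0)$. Let $T$ be the smallest multiple of $\ep$ with $e^T>2G$. Take either strategy of Lemma~\ref{lm:game}, and round its cost bound up to $M=K\alpha\ge T$, where $K$ is an integer.

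Draw the pilot of Algorithm~\ref{alg:main}. Let $\hat V$ be the plug-in estimate of $\bar V$ from the pilot, with $r/n$ for $\rho$. It is consistent. Put $\omega_t=e^t\hat V/(2G)$ and $\sigma^2=(1+\ep)M\omega_0$. Split the other units, in order of their indices, into $K$ blocks of size $n'=\lfloor(n-r_\rp)/K\rfloor$. Give each block the budget $r'=\lfloor(r-r_\rp)/K\rfloor$.

Whenever the strategy requests an observation at level $t$, take an unused block. Run steps 2 and 3 on it with $(n',r')$ in place of $(n,r)$, using the smallest $\lambda\ge0$ for which the objective can be made at most $\omega_t$. Call the result $\hat\theta_t$, which is zero in case of failure. Supply the observation
\[
O=(\sqrt r\,\hat\theta_t+\nu)/\sigma,\qquad\nu\sim N(0,\ep K\omega_tI_q/q),
\]
with $\nu$ drawn independently. Return $\sigma/\sqrt r$ times the output of the strategy. This procedure respects the budget, and it is two-step if the strategy is one-shot.

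Fix $\eta>0$ and $h$ with $D(h)\le\eta^2$, and write $R^*=R^*(\eta)$. By Theorem~\ref{th:frontier},
\[
\bar V/(2G)\le V(\infty)\le R^*\le V(0)\le\bar V.
\]
Hence there is a level $s$ with $R^*<e^s\bar V/(2G)\le e^\ep R^*$. Put $\lambda_\eta=10R^*/\eta^2$, so that $V(\lambda_\eta)\le R^*$.

The proofs of Lemmas~\ref{lm:feas} and~\ref{lm:lin} apply to each block, with $h$ rescaled by $(r'/r)^{1/2}\to K^{-1/2}$. By the first lemma, a block run at a level $t\ge s$ uses $\lambda\le\lambda_\eta$ with probability tending to one. By the second, $\sqrt r\{\hat\theta_t-L\beta_r(h)\}$ is conditionally asymptotically normal, with squared bias at most $10R^*+o_p(1)$ and variance at most $K\omega_t$. These means and covariances are bounded in probability, so adding the nondegenerate Gaussian $\nu$ makes the approximation hold in total variation. Thus $O$ is within $o_p(1)$ in total variation of a conditionally Gaussian vector that satisfies \eqref{eq:game}, with $\theta=\sqrt rL\beta_r(h)/\sigma$.

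Given the pilot, the blocks are i.i.d. The strategy therefore behaves as if each level had its own $K$ independent blocks. Condition also on their covariates. With probability tending to one, this finite array can be coupled to a Gaussian problem. Since the loss is truncated, Lemma~\ref{lm:game} gives
\[
R(h)\le(1+C\ep)Me^s\bar V/(2G)\le(1+C\ep)MR^*.
\]
As $T=\log G+O(1)$, the two values of $M$ give the two bounds.
\end{proof}

\begin{proof}[\textbf{Proof of part (ii)}]
Let $T$ be the largest multiple of $\ep$ with $e^T\le G$. Take $b(\vartheta)=\vartheta^2/2$, $\beta_0=0$, $L=1$ and $\rho=0$. For each level $t$, let $X=e^{-t/2}$ with probability $p_t\propto\exp(5Tt/\ep)$. Then $\sum_{t<s}p_t\le2e^{-5T}p_s$ and $e^{-T}\le\E X^2\le2e^{-T}$. Since $e^{-T/2}\le X\le1$, we have $V(\infty)\ge1$ and $V(0)=(\E X/\E X^2)^2\le e^T$. So the gain is at most $G$.

For a level $s$ and $\Delta>0$ with $e^s\le\Delta^2\le e^{2T}$, consider
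\[
h(x)=\Delta x\one\{x\le e^{-s/2}\}.
\]
For large $T$ we have $\sqrt r\beta_r(h)\ge(1-\ep)\Delta$, and $D(h)\le\E\{h(X)-\Delta X\}^2\le\eta_s^2$, where $\eta_s^2=2e^{-3T}p_s$. The pair $u=\one\{X=e^{-s/2}\}/p_s$, $\psi=e^{s/2}u$ shows that $V(e^s/p_s)\le e^s$. Theorem~\ref{th:frontier} then gives $R^*(\eta_s)\le(1+\ep)e^s$.

Take a procedure with regret $\mathcal A$. We may assume $\mathcal A\le T^2$. Then $R(0)\le2T^2$ and $R(h)\le(1+\ep)\mathcal Ae^s$. For $E=\{\sqrt r\hat\theta\ge\ep\Delta\}$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\limsup_r\Pr_0(E)\le\frac{2T^2}{\ep^2\Delta^2},\qquad\limsup_r\Pr_h(E^c)\le(1+C\ep)\frac{\mathcal Ae^s}{\Delta^2}.
\end{equation}

Let $I_s=r^{-1}\sum X_i^2\one\{X_i\le e^{-s/2}\}$, summed over the measured units. Under $\Pr_h$, the log-likelihood ratio against $\Pr_0$ is $\Delta^2I_s/2+\xi$. Here $\xi$ is a martingale with conditionally Gaussian increments and total variance $\Delta^2I_s$. Let $E'=\{\Delta^2I_s\le2(1-2\ep)s\}$. On $E'\cap\{\xi\le\ep s\}$ the likelihood ratio is at most $e^{(1-\ep)s}$. Apply \eqref{eq:tail} to $\xi$, stopped before its variance exceeds $2s$. This gives
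\[
\Pr_h(E')\le\Pr_h(E^c)+e^{(1-\ep)s}\Pr_0(E)+2e^{-\ep^2s/4}.
\]
For $s\ge\ep T$ and $T^{-3}\le y\le1$, take $\Delta^2=2(1-2\ep)se^s/y$. For large $T$, \eqref{eq:markov} yields
\begin{equation}\label{eq:key}
\limsup_r\Pr_h(e^sI_s\le y)\le c_sy+\ep,\qquad c_s=(1+C\ep)\mathcal A/(2s).
\end{equation}
The budget forces $e^TI_T\le1$. Taking $s=T$ and $y=1$ gives $c_T\ge1-\ep$. Hence $\mathcal A\ge(2-C\ep)T$, which is the first bound.

Now let the procedure be two-step, and let $\ep T\le s\le(1-\ep)T$. Then $I_s$ is a function of the covariates, the pilot and the external randomization. The Kullback--Leibler divergence between their laws under $\Pr_h$ and $\Pr_0$ is at most $\Delta^2\E X^2/2\le2T^4e^{-\ep T}$. By Pinsker's inequality, \eqref{eq:key} also holds under $\Pr_0$, with $2\ep$ in place of the additive $\ep$. We have $c_s\ge c_T\ge1-\ep$ and $s/\mathcal A\ge\ep/T$. Fatou's lemma therefore gives
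\[
\liminf_r\E_0(e^sI_s)\ge\int_{T^{-3}}^1(1-2\ep-c_sy)_+\,dy\ge\frac{(1-2\ep)^2}{2c_s}-T^{-3}\ge(1-C\ep)\frac s{\mathcal A}.
\]
A measured unit with $X_i=e^{-t/2}$ adds $r^{-1}\sum_{s\le t}e^{s-t}$ to $\sum_se^sI_s$. So $(1-e^{-\ep})\sum_se^sI_s\le1$. Taking expectations,
\[
\mathcal A\ge(1-C\ep)\,\ep\sum_{\ep T\le s\le(1-\ep)T}s\ge(1/2-C\ep)T^2.
\]
This is the second bound.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ai, M., Yu, J., Zhang, H. and Wang, H. (2021). Optimal subsampling algorithms for big data regressions. \emph{Statist. Sinica} 31.
\item Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\item Armstrong, T. B., Kline, P. and Sun, L. (2024). Adapting to misspecification. arXiv:2305.14265.
\item Armstrong, T. B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quant. Econ.} 12.
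\item Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}. Academic Press.
\item Bonhomme, S. and Weidner, M. (2022). Minimizing sensitivity to model misspecification. \emph{Quant. Econ.} 13.
\item Box, G. E. P. and Draper, N. R. (1959). A basis for the selection of a response surface design. \emph{J. Amer. Statist. Assoc.} 54.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24.
\item Chaudhuri, K., Kakade, S., Netrapalli, P. and Sanghavi, S. (2015). Convergence rates of active learning for maximum likelihood estimation. \emph{Adv. Neural Inf. Process. Syst.} 28.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
\item Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81.
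\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Huber, P. J. (1975). Robustness and designs. In \emph{A Survey of Statistical Design and Linear Models}. North-Holland.
\item Kong, Y., Yang, M. and Zhong, P.-S. (2026). Subdata selection for measurement-constrained linear regression under model misspecification. arXiv:2610.19351.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Mahendran, A., Thompson, H. and McGree, J. M. (2025). A subsampling approach for large data sets when the generalised linear model is potentially misspecified. arXiv:2510.05902.
\item Malloy, M. L. and Nowak, R. D. (2014). Sequential testing for sparse recovery. \emph{IEEE Trans. Inform. Theory} 60.
\item Meng, C., Xie, R., Mandal, A., Zhang, X., Zhong, W. and Ma, P. (2021). LowCon: a design-based subsampling approach in a misspecified linear model. \emph{J. Comput. Graph. Statist.} 30.
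\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
\item Shepp, L. A. (1967). A first passage problem for the Wiener process. \emph{Ann. Math. Statist.} 38.
\item Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference} 90.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.
\item Wang, H. (2019). More efficient estimation for logistic regression with optimal subsamples. \emph{J. Mach. Learn. Res.} 20.
\item Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. \emph{J. Amer. Statist. Assoc.} 114.
\item Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{J. Amer. Statist. Assoc.} 113.
\item Wang, J., Wang, H. and Xiong, S. (2022). Unweighted estimation based on optimal sample under measurement constraints. arXiv:2210.04079.
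\item Wiens, D. P. (2000). Robust weights and designs for biased regression models: least squares and generalized M-estimation. \emph{J. Statist. Plann. Inference} 83.
\item Wiens, D. P. (n.d.). Minimum variance designs with constrained maximum bias. Preprint, University of Alberta.
\item Yamada, M., Suzuki, T., Kanamori, T., Hachiya, H. and Sugiyama, M. (2013). Relative density-ratio estimation for robust distribution comparison. \emph{Neural Comput.} 25.
\item Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.
\item Zhang, T., Ning, Y. and Ruppert, D. (2021). Optimal sampling for generalized linear models under measurement constraints. \emph{J. Comput. Graph. Statist.} 30.
\end{list}
\end{document}
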